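# Universal Quantization with Side-Information beyond the Gaussian: Bregman Distortions and Three Noise Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source can be quantized universally, with the noise variance unknown to the encoder, at the rate needed by an encoder that sees the side information. We ask which other sources allow this, without assuming additive noise. We consider scalar sources with positive conditional densities and finite conditional rate-distortion function. The distortion is continuous, analytic off the diagonal, and has positive slope away from it.

For continuous side information, we characterize the sources that have no Wyner–Ziv rate loss at arbitrarily small distortions. In a suitable coordinate, the distortion must be a Bregman divergence, and the conditional laws must form a natural exponential family of mixtures of its backward channels.

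We then consider noise families $m_\lambda(x)e^{-\lambda d(x,y)}$ whose noise level does not depend on $y$. Up to a change of coordinate and of scale, exactly three admit universal codes at all distortion levels: the Gaussian, the gamma and the inverse Gaussian. For each, one code with shared randomness serves every law of the side information, subject to a third-moment bound in the last case.

## I. Introduction

In the Wyner–Ziv problem [15], the encoder describes $X$ to a decoder that holds side information $Y$. An encoder that does not see $Y$ usually needs a higher rate than one that does. For Gaussian sources under squared error, this rate loss is zero [14].

Jha [6] studies the universal Gaussian problem, in which $X=Y+Z$ and the encoder does not know the variance of $Z$. The encoder prepares fragments, and the decoder downloads as many as its noise level requires. That scheme is motivated by the infinite divisibility of Gaussians. Each round produces a closer "reference point" and leaves another instance of the same problem. We ask: *for which noise families and distortion measures do such universal codes exist?*

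Zero rate loss is known for Gaussian $Z$ and arbitrary $Y$ [10], and for remote versions of that model [11]. For difference distortions, Zamir [17] bounded the loss and showed that it tends to zero at high resolution under regularity conditions. Tian and Diggavi [13] solved the Gaussian problem with several side-information levels. They also gave conditions for perfect scalability of discrete sources in terms of auxiliary variables. We know of no published characterization of the continuous sources whose loss is exactly zero.

We give one for scalar sources at small distortions, under Assumptions 1 and 2 below.

- Zero loss forces the distortion to be a Bregman divergence in the coordinate given by the log-likelihood ratio of any two conditional laws (Theorem V.3). For example, $|x-\hat x|^p$ with $p\ne2$ has a positive loss at all small distortions, for every such source.
- For continuous side information, one further condition makes this necessary and sufficient (Theorem V.4).
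- Among noise families matched to the distortion (Definition III.2), exactly three admit universal codes at all levels (Theorems V.2 and V.6). The inverse Gaussian family is not additive in any coordinate, yet its optimal rate has the Gaussian form $\frac12\log(\text{noise level}/\Delta)$.

Several ingredients are classical. The link between Bregman divergences and exponential families is developed in [1], and the optimality conditions for rate-distortion in [3]. Our auxiliaries are conjugate updates [5] by dual exponential families [8]. Conjugate test channels for ordinary rate-distortion, including the gamma source, appear in [16]. The same three families are those with exact saddlepoint approximations [4], [2], [7]; we prove the version we need by the method of [4]. Our rounds are refinement steps as in [12], implemented by Poisson matching [9]. Unlike [6], we make no claim about complexity.

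*Notation.* Logarithms are natural, and bold letters denote vectors of length $N$. Mutual information is written $I(\cdot\wedge\cdot)$, and $\partial_2$ is the derivative in the second argument. The encoder and the decoder are $\mathtt P_1$ and $\mathtt P_2$. The alphabet $\mathcal X\subseteq\mathbb R$ is an open interval. A *coordinate* is a strictly monotone real-analytic function on $\mathcal X$.

## II. Preliminaries

*a) Bregman divergences.* Let $a$ be differentiable and strictly convex on $\mathcal X$. Put $\Theta=a'(\mathcal X)$, and define $b$ on $\Theta$ by $b(a'(y))=ya'(y)-a(y)$. Then $b'$ is the inverse of $a'$. The Bregman divergence of $a$ is
$$d(x,y)=a(x)+b(\theta)-\theta x,\qquad \theta=a'(y).$$

For any distortion $d$, a *backward channel of slope* $s>0$ is a function
$$f_s(x|y)=m_s(x)e^{-sd(x,y)},\qquad m_s>0\text{ a.e.},$$
that is a probability density in $x$ for every $y\in\mathcal X$.

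**Lemma II.1.** *Let $d$ be a Bregman divergence with backward channel $f_s$. Let $X\sim f_s(\cdot|y)$ and $\theta=a'(y)$.*

1. *We have $\log\mathbb E e^{vX}=s[b(\theta+v/s)-b(\theta)]$ whenever $\theta+v/s\in\Theta$. In particular, $\mathbb EX=y$.*
2. *We have $\mathbb P(d(X,y)\ge v)\le2e^{-sv}$.*
3. *If a density proportional to $e^{vx}f_s(x|y)$ has a finite mean $z$, then it equals $f_s(\cdot|z)$.*

The first claim is the normalization of $f_s$. The second is the Chernoff bound on each side of $y$. For the third, note that $z\in\mathcal X$, that $f_s(\cdot|z)$ is an exponential tilt with mean $z$, and that distinct tilts have distinct means.

*b) Three families.* Each row below defines backward channels
$$f_\lambda(x|y)=c(\lambda)V(x)^{-1/2}e^{-\lambda d(x,y)},\qquad\lambda>0,$$
where $V=1/a''$ and $\psi$ is the digamma function.

| Family | $\mathcal X$ | $a(x)$ | $d(x,y)$ | $V(x)$ | $c(\lambda)$ | $D(\lambda)$ |
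|---|---|---|---|---|---|---|
| Gaussian | $\mathbb R$ | $x^2/2$ | $(x-y)^2/2$ | $1$ | $\sqrt{\lambda/2\pi}$ | $1/(2\lambda)$ |
| Gamma | $(0,\infty)$ | $-\log x$ | $\frac xy-\log\frac xy-1$ | $x^2$ | $\lambda^\lambda e^{-\lambda}/\Gamma(\lambda)$ | $\log\lambda-\psi(\lambda)$ |
| Inverse Gaussian | $(0,\infty)$ | $1/(2x)$ | $\frac{(x-y)^2}{2xy^2}$ | $x^3$ | $\sqrt{\lambda/2\pi}$ | $1/(2\lambda)$ |

Under $f_\lambda(\cdot|y)$,
$$\mathbb E e^{vd(X,y)}=c(\lambda)/c(\lambda-v),\qquad v<\lambda. \tag{1}$$
Thus the law of $d(X,y)$ does not depend on $y$. Its mean is $D(\lambda)=(\log c)'(\lambda)$, which decreases from $\infty$ to $0$. Define
$$R(\lambda,s)=\log\frac{c(s)}{c(\lambda)}+\lambda D(\lambda)-sD(s)=\int_\lambda^s-vD'(v)\,dv. \tag{2}$$

The integrand is decreasing. For the first and third families it is $1/(2v)$. For the gamma family it is $v\psi'(v)-1=\int_0^\infty e^{-u}h(u/v)\,du-1$, where $h(t)=t/(1-e^{-t})$ is increasing.

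*c) Poisson matching.*

**Lemma II.2** ([9, Lemma 2 and the proof of Theorem 3]). *Let $S\leftrightarrow X\leftrightarrow B$ be a Markov chain, with $P_{B|X}$ and $P_{B|S}$ dominated by a $\sigma$-finite measure $\nu$. Let the parties share a Poisson process that is independent of $(X,S)$ and whose law depends only on $\nu$ and an integer $L$. An encoder knowing $X$ and $P_{B|X}$ can generate $B\sim P_{B|X}$ and a message $C\in\{1,\dots,L\}$. A decoder knowing $C$, $S$ and $P_{B|S}$ can then form $\hat B$ with*
$$\mathbb P(\hat B\ne B)\le\mathbb E\min\Big\{1,\frac1L\frac{dP_{B|X}}{dP_{B|S}}(B)\Big\}.$$

## III. Problem Formulation

$\mathtt P_1$ and $\mathtt P_2$ observe $\mathbf X$ and $\mathbf Y$, formed by $N$ independent copies of $(X,Y)$. Both $X$ and its estimate lie in $\mathcal X$.

The conditional rate-distortion function $R_{\rm c}(\Delta)$ is the infimum of $I(X\wedge\hat X\mid Y)$ subject to $\mathbb Ed(X,\hat X)\le\Delta$. The Wyner–Ziv function $R_{\rm WZ}(\Delta)\ge R_{\rm c}(\Delta)$ is the infimum of $I(X\wedge U\mid Y)$ over chains $U\leftrightarrow X\leftrightarrow Y$ and maps $g$ with $\mathbb Ed(X,g(U,Y))\le\Delta$.

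**Assumption 1.** The distortion $d:\mathcal X^2\to[0,\infty)$ is continuous and vanishes on the diagonal. Off the diagonal it is real-analytic, and $\partial_2d(x,y)$ is nonzero with the sign of $y-x$.

**Assumption 2.** Given $Y=y$, the source $X$ has an a.e. positive density $p_y$ on $\mathcal X$. The variables $X$ and $Y$ are not independent, and $R_{\rm c}(\Delta)<\infty$ for all $\Delta>0$.

We call the side information *continuous* if $\mathbb P(p_Y=p_{Y'})=0$ for an independent copy $Y'$ of $Y$.

**Definition III.1.** A source is *loss-free* if $R_{\rm WZ}(\Delta_n)=R_{\rm c}(\Delta_n)$ along some sequence $\Delta_n\downarrow0$.

A source that is not loss-free therefore has a positive loss at every sufficiently small distortion.

For the universal problem we need an analogue of Gaussian noise of unknown variance. We keep two of its features. The noise has the form of a backward channel, as the error left by a round does in [6], and its strength does not depend on $y$.

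**Definition III.2.** A *noise family* for $d$ is a collection of backward channels $(f_\lambda)_{\lambda>\lambda_*}$ whose *noise level* $D(\lambda)=\int d(x,y)f_\lambda(x|y)\,dx$ is finite and independent of $y$. Together with a law $Q$ for $Y$ on $\mathcal X$, it defines the sources $p_y=f_\lambda(\cdot|y)$.

Besides the three families above, this includes every density proportional to $e^{-\lambda\phi(x-y)}$ on $\mathbb R$ with finite noise level, under the distortion $\phi(x-y)$.

An $r$-round code maps $\mathbf X$ to fragments $C_1,\dots,C_r$, where $C_j$ takes at most $e^{NR_j}$ values. The parties share randomness. Only $\mathtt P_2$ knows $\lambda$, and it sends nothing to $\mathtt P_1$. It forms $\hat{\mathbf X}$ from $\mathbf Y$ and a prefix $C_1,\dots,C_k$. The next definition extends that of [6].

**Definition III.3** (Universal codes). Let $\mathcal I$ be a compact interval of parameters and $\mathcal Q$ a set of laws. A code is *$(\epsilon,\delta)$-universal at level $\Delta$ for $(\mathcal I,\mathcal Q)$* if, for every $\lambda\in\mathcal I$ and $Q\in\mathcal Q$, some $0\le k\le r$ satisfies
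$$\sum_{j\le k}R_j\le R_{\rm c}(\Delta)+\epsilon,\qquad \mathbb E\sum_{i=1}^Nd(X_i,\hat X_i)\le N\Delta+\delta .$$

## IV. Proposed Scheme for Universal Quantization

In this section $f_\lambda$ is one of the three families of Section II.

### A. A single round

Fix $\beta>0$. Given $X=x$, draw an auxiliary $B$ as follows.

- *Gaussian:* $B\sim\mathcal N(\beta x,\beta)$.
- *Gamma:* $-B$ is gamma distributed with shape $\beta$ and rate $x$.
- *Inverse Gaussian:* $-B$ is the sum of a Poisson number, with mean $\beta/(2x)$, of independent exponential variables of rate $x$.

In each case $B$ is the value at time $\beta$ of a Lévy process, and its law involves neither $y$ nor $\lambda$.

Suppose $\mathtt P_2$ holds a reference point $y$ with $X\sim f_\lambda(\cdot|y)$. On recovering $B$, it moves to the point $y^+$ defined by
$$a'(y^+)=\frac{\lambda a'(y)+B}{\lambda+\beta}. \tag{3}$$
We will see that then $X\sim f_{\lambda+\beta}(\cdot|y^+)$. Thus (3) replaces the subtraction of the reference point in [6].

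### B. The universal scheme

Define $s$ by $D(s)=\Delta$. If $\lambda\ge s$, then $\mathbf Y$ is already an acceptable estimate, so assume $\min\mathcal I<s$. Choose a grid
$$s=\lambda_0>\lambda_1>\dots>\lambda_r=\min\mathcal I,\qquad R(\lambda_j,\lambda_{j-1})\le\epsilon/2.$$
Put
$$\beta_j=\lambda_{j-1}-\lambda_j,\qquad R_j=R(\lambda_j,\lambda_{j-1})+\frac{\epsilon}{2r},\qquad L_j=\lfloor e^{NR_j}\rfloor .$$
The rounds use independent Poisson processes.

**Algorithm 1** ($\mathtt P_1$'s strategy in round $j$).

1. Let $P_{\mathbf B_j|\mathbf X}$ act coordinatewise by the auxiliary with parameter $\beta_j$.
2. Generate $\mathbf B_j$ and $C_j\in\{1,\dots,L_j\}$ by Lemma II.2.

**Algorithm 2** ($\mathtt P_2$'s strategy for $\lambda<s$).

1. Find $k$ with $\lambda_k\le\lambda<\lambda_{k-1}$, and download $C_1,\dots,C_k$.
2. Set $\mathbf W\leftarrow\mathbf Y$ and $\ell\leftarrow\lambda$.
3. For $j=k,k-1,\dots,1$:
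   - decode $\mathbf B_j$ from $C_j$, treating the $X_i$ as independent with densities $f_\ell(\cdot|W_i)$;
   - update each $W_i$ by (3) with parameters $(\ell,\beta_j)$;
   - set $\ell\leftarrow\ell+\beta_j$.
4. Output $\hat X_i=W_i$ if $d(W_i,Y_i)\le\sqrt N$, and $\hat X_i=Y_i$ otherwise.

The fragments are decoded in the reverse of their download order. The last one downloaded brings $\mathtt P_2$ to the position of a decoder with better side information, for whom the earlier fragments suffice.

## V. Analysis

We begin with the scheme.

**Lemma V.1.** *Consider one of the three families. If $X\sim f_\lambda(\cdot|y)$, then $X$ given $B$ has density $f_{\lambda+\beta}(\cdot|y^+)$. Moreover, for every $Q$ and every $s\ge\lambda$,*
$$R_{\rm WZ}(D(s))=R_{\rm c}(D(s))=R(\lambda,s).$$

For the inverse Gaussian family, this rate is $\frac12\log(D(\lambda)/\Delta)$.

**Theorem V.2.** *For the Gaussian and gamma families, let $\mathcal Q$ contain all laws on $\mathcal X$. For the inverse Gaussian family, let it contain all laws with $\mathbb EY^3\le\Lambda$, for a given $\Lambda<\infty$. Fix $\Delta,\epsilon,\delta>0$ and a compact interval $\mathcal I\subset(0,\infty)$. For all sufficiently large $N$, Algorithms 1 and 2 form an $(\epsilon,\delta)$-universal code at level $\Delta$ for $(\mathcal I,\mathcal Q)$.*

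The next two theorems concern arbitrary sources, which need not come from a noise family.

**Theorem V.3.** *Under Assumptions 1 and 2, a loss-free source has a coordinate in which the following hold.*

- *(a) The distortion $d$ is a Bregman divergence, with $b$ real-analytic.*
- *(b) There are functions $m$ and $\eta$ such that $p_y(x)\propto m(x)e^{\eta(y)x}$ for a.e. $y$.*

**Theorem V.4.** *Let Assumptions 1 and 2 hold, and let the side information be continuous. The source is loss-free if and only if, in some coordinate, (a) and (b) hold together with the following.*

- *(c) For an unbounded set of slopes $s$, a backward channel $f_s$ exists and a.e. $p_y$ is a mixture of the densities $f_s(\cdot|z)$, $z\in\mathcal X$.*

**Corollary V.5.** *Let Assumption 2 hold with $\mathcal X=\mathbb R$ and $d(x,y)=|x-y|^p$, $p>0$.*

1. *If $p\neq2$, the source is not loss-free.*
2. *Let $p=2$, and let the side information be continuous. The source is loss-free if and only if (b) holds in the original coordinate and, for some $v>0$, a.e. $p_y$ is a mixture of Gaussian densities of variance $v$.*

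For instance, let $X$ be any square-integrable variable plus independent Gaussian noise, and let $Y$ be $X$ plus further independent Gaussian noise. This source is loss-free under squared error.

Finally, we answer the question of the introduction.

**Theorem V.6.** *For a noise family whose distortion satisfies Assumption 1, the following are equivalent.*

- *(i) Up to a change of coordinate and a constant factor in $d$, the family is Gaussian, gamma or inverse Gaussian.*
- *(ii) For some $Q$ under which its sources satisfy Assumption 2, there are $(\epsilon,\delta)$-universal codes at level $\Delta$ for $(\mathcal I,\{Q\})$, for all $\Delta,\epsilon,\delta>0$ and all compact $\mathcal I\subset(\lambda_*,\infty)$.*
- *(iii) For some $\lambda$ and $Q$, the source satisfies Assumption 2 and is loss-free.*

The third family lies outside the additive model altogether. Suppose its distortion were $\phi(t(x)-t(y))$ with $t$ increasing. If $t(\infty)=\infty$, then $\lim_{y\to\infty}d(x,y)=1/(2x)$ would not depend on $x$. If $t(\infty)<\infty$, then $d(x,y)$ would stay bounded as $x\to\infty$ for large $y$. Neither is the case.

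## VI. Proofs

We use the following standard bound. For any backward channel $f_s$ and any estimate $\hat X$,
$$I(X\wedge\hat X\mid Y)\ge\mathbb E\log\frac{f_s(X|\hat X)}{p_Y(X)}. \tag{4}$$

### A. Proof for Lemma V.1

In all three cases, the law of $B$ given $X=x$ is $e^{ux-\beta a(x)}\nu_\beta(du)$. The measure $\nu_\beta$ is, respectively,
$$\mathcal N(0,\beta),\qquad \frac{|u|^{\beta-1}}{\Gamma(\beta)}\mathbf 1_{u<0}\,du,\qquad \delta_0+\sum_{n\ge1}\frac{(\beta/2)^n|u|^{n-1}}{n!\,(n-1)!}\mathbf 1_{u<0}\,du .$$
Hence the posterior density is proportional to
$$V(x)^{-1/2}\exp\{-(\lambda+\beta)a(x)+(\lambda a'(y)+B)x\}.$$
The right side of (3) lies in $\Theta$, which is $\mathbb R$ or $(-\infty,0)$. So this density is $f_{\lambda+\beta}(x|y^+)$. By Bayes' rule,
$$\log\frac{dP_{B|X}}{dP_{B|y}}=\log\frac{c(\lambda+\beta)}{c(\lambda)}+\lambda d(X,y)-(\lambda+\beta)d(X,y^+), \tag{5}$$
whose mean is $R(\lambda,\lambda+\beta)$.

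Taking $U=B$ with $\beta=s-\lambda$ gives $R_{\rm WZ}(D(s))\le R(\lambda,s)$; the case $s=\lambda$ is trivial. Conversely, (4) gives $R_{\rm c}(D(s))\ge R(\lambda,s)$. ∎

### B. Proof for Theorem V.2

*a) Rate.* By (2),
$$\sum_{j\le k}R_j\le R(\lambda_k,s)+\epsilon/2\le R(\lambda,s)+\epsilon .$$

*b) Decoding errors.* Let $\mathcal E$ be the event that some $\mathbf B_j$ is decoded incorrectly. By the union bound, it suffices to analyse round $j$ with the true values of $\mathbf B_k,\dots,\mathbf B_{j+1}$.

These values and $(\mathbf X,\mathbf Y)$ are independent of the $j$th Poisson process. By Lemma V.1, given these values and $\mathbf Y$, the $X_i$ are independent with densities $f_\ell(\cdot|W_i)$. Here $\ell=\lambda_j+(\lambda-\lambda_k)\ge\lambda_j$.

The log-ratio in Lemma II.2 is a sum of $N$ terms of the form (5). Since the integrand in (2) is decreasing, its mean is
$$NR(\ell,\ell+\beta_j)\le NR(\lambda_j,\lambda_{j-1}).$$
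By (1), each of the two distortion sums in it consists of i.i.d. terms whose law does not depend on $Q$. All parameters lie in $[\min\mathcal I,2s]$. The Chernoff bound and Lemma II.2 therefore give $\mathbb P(\mathcal E)\le e^{-\gamma N}$ for large $N$, with $\gamma>0$ independent of $\lambda$ and $Q$.

*c) Distortion.* Let $W_i^*$ be the final reference point computed from the true auxiliaries. Put $T=\sqrt N$ and
$$F_i=\sup\{d(X_i,z):d(z,Y_i)\le T\}.$$
Then
$$d(X_i,\hat X_i)\le d(X_i,W_i^*)+d(X_i,Y_i)\mathbf 1\{d(W_i^*,Y_i)>T\}+F_i\mathbf 1_{\mathcal E}. \tag{6}$$

The first term has mean $D(s+\lambda-\lambda_k)\le\Delta$.

For the second term, $W_i^*$ is the conditional mean of $X_i$ given $\mathbf Y$ and the auxiliaries, and $d(\cdot,Y_i)$ is convex. Jensen's inequality and (1) give
$$\mathbb Ee^{\lambda d(W_i^*,Y_i)/2}\le c(\lambda)/c(\lambda/2).$$
By the Markov and Cauchy–Schwarz inequalities, the second term has mean $\mathcal O(e^{-\lambda T/4})$.

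For the third term, suppose $d(z,y)\le T$.

- In the Gaussian case, $d(x,z)\le2d(x,y)+2T$.
- In the gamma case, $|\log(z/y)|\le T+1$. Hence $d(x,z)\le d(x,y)+e^{T+1}x/y+T+1$.
- In the inverse Gaussian case, $d(x,z)=\frac x2(\frac1z-\frac1x)^2$. Put $q=|1/z-1/y|$. Then $q^2\le2T/z\le2T(q+1/y)$, so $q^2\le4T^2+4T/y$. Hence $d(x,z)\le2d(x,y)+4T^2x+4Tx/y$.

Since $\mathbb E[X^2\mid Y]=Y^2+V(Y)/\lambda$, in every case $\mathbb EF_i^2\le e^{\mathcal O(\sqrt N)}$, uniformly over $\mathcal I$ and $\mathcal Q$. By Cauchy–Schwarz, the third term of (6) has exponentially small mean. Summing (6) over $i$ gives $N\Delta+o(1)$. ∎

### C. Near-optimal test channels

Optimal test channels need not exist here, so the converse proofs use near-optimal ones. Let Assumptions 1 and 2 hold, and write $\mathbb E_y$ for expectation given $Y=y$.

The function $R_{\rm c}$ is convex and finite on $(0,\infty)$. By Assumption 1, $\mathbb Ed(X,\hat X)\to0$ forces $\hat X\to X$ in probability. Fano's inequality, applied to finer and finer interval partitions of $\mathcal X$, then shows that $R_{\rm c}(\Delta)\to\infty$ as $\Delta\downarrow0$. Consequently, if $-s$ is a subgradient of $R_{\rm c}$ at $\Delta$, then $s\to\infty$ as $\Delta\downarrow0$.

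Suppose $R_{\rm WZ}(\Delta)=R_{\rm c}(\Delta)$, and let $-s<0$ be a subgradient at $\Delta$. Given $\varepsilon>0$, choose $(U,g)$ with distortion at most $\Delta$ and $I(X\wedge U\mid Y)\le R_{\rm c}(\Delta)+\varepsilon$. The laws $P_{U|y}$ are mutually absolutely continuous, because each $p_y$ is positive. Define
$$Z_y(x)=\int e^{-sd(x,g(u,y))}P_{U|y}(du),\qquad G_y(du|x)=\frac{e^{-sd(x,g(u,y))}}{Z_y(x)}P_{U|y}(du),$$
$$e(y)=\mathbb E_y\,\mathtt D_{\rm KL}\big(P_{U|X}\,\|\,G_y(\cdot|X)\big).$$
For two values $y,y'$, the log-density of $G_{y'}(\cdot|x)$ with respect to $G_y(\cdot|x)$ is
$$\Xi(x,u)=s\big[d(x,g(u,y))-d(x,g(u,y'))\big]+\log\frac{Z_y(x)}{Z_{y'}(x)}-\log\frac{dP_{U|y}}{dP_{U|y'}}(u). \tag{7}$$

**Lemma VI.1.** *With this notation, the following hold.*

1. *$\mathbb Ee(Y)\le\varepsilon$.*
2. *For any kernel $q$ from $Y$ to $\mathcal X$, put $Z^q_y(x)=\int e^{-sd(x,z)}q_y(dz)$. Then $\mathbb E\log(Z^q_Y(X)/Z_Y(X))\le\varepsilon$.*
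3. *For a compact $\mathcal K\subset\mathcal X$, put $M=\max_{\mathcal K^2}e^{sd}$. Then*
$$\iint_{x\in\mathcal K,\ g(u,y)\in\mathcal K}|e^{\Xi}-1|\,\min\{p_y(x),p_{y'}(x)\}\,P_{U|y}(du)\,dx\le M\big(\sqrt{2e(y)}+\sqrt{2e(y')}\big).$$

*Proof.* Consider the conditional test channel $e^{-sd(x,z)}q_y(dz)/Z_y^q(x)$. Its rate plus $s$ times its distortion is at most $-\mathbb E\log Z^q_Y(X)$. The subgradient inequality therefore gives
$$-\mathbb E\log Z_Y^q(X)\ge R_{\rm c}(\Delta)+s\Delta .$$
This applies in particular to $Z$. On the other hand,
$$\mathbb Ee(Y)-\mathbb E\log Z_Y(X)=I(X\wedge U\mid Y)+s\,\mathbb Ed(X,g(U,Y))\le R_{\rm c}(\Delta)+s\Delta+\varepsilon .$$
The first two claims follow.

Since $Z_y\le1$, we have $P_{U|y}\le MG_y(\cdot|x)$ on the region of integration in the third claim. Also, $\int|e^\Xi-1|\,dG_y$ is the $L^1$ distance between $G_y(\cdot|x)$ and $G_{y'}(\cdot|x)$. Bound it by the triangle inequality through $P_{U|X=x}$, and apply the Pinsker and Jensen inequalities. ∎

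### D. Proof for Theorem V.3

The idea is that changing $y$ to $y'$ moves each estimate slightly, and (7) forces all these moves to change $d$ by the same function of $x$, up to a constant.

*a) Passing to high resolution.* Choose distortions $\Delta_n$ without rate loss such that $\sum\Delta_n<\infty$, with slopes $s_n>0$. Let compact intervals $\mathcal K_n$ increase to $\mathcal X$, and put $M_n=\max_{\mathcal K_n^2}e^{s_nd}$. Choose $(U_n,g_n)$ as in Section VI-C with $\sum M_n^2\varepsilon_n<\infty$. Then, for a.e. $y$,
$$M_n^2e_n(y)\to0,\qquad \mathbb E_yd(X,g_n(U_n,y))\to0 .$$
Fix two such values $y,y'$ with $p_y\ne p_{y'}$, and put $\chi=\log(p_y/p_{y'})$.

Draw $X\sim p_y$, and pass it through the test channels to obtain the $U_n$. Draw $\tilde X\sim p_y$ independently. Put $\hat X_n=g_n(U_n,y)$ and $\hat X_n'=g_n(U_n,y')$. The following limits hold in probability.

- $\hat X_n\to X$ and $\hat X_n'\to X$. The second limit holds when $X\sim p_{y'}$, and hence also when $X\sim p_y$, by absolute continuity.
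- $\log\frac{dP_{U_n|y}}{dP_{U_n|y'}}(U_n)\to\chi(X)$. Indeed, the reciprocal of this density ratio is $\mathbb E[e^{-\chi(X)}\mid U_n]$. It converges in $L^1$ to $e^{-\chi(X)}$, as one sees by approximating $e^{-\chi}$ with bounded continuous functions and using $\hat X_n\to X$.
- $\Xi_n(\tilde X,U_n)\to0$, by part 3 of Lemma VI.1.

Take independent copies $\tilde x_i$ of $\tilde X$ and independent copies $(x_j,(U_{n,j})_n)$ of $(X,(U_n)_n)$, for $i,j\ge1$. Along a subsequence, these limits hold almost surely for all $i,j$. Almost surely, all the points are distinct, both sequences are dense in $\mathcal X$, and the values $\chi(x_j)$ are not all equal. Fix such a realization.

Put
$$\tau_{n,j}=s_n(\hat X'_{n,j}-\hat X_{n,j}),\qquad \zeta_n=\log(Z_{n,y}/Z_{n,y'}),\qquad H_{ij}=\partial_2d(\tilde x_i,x_j).$$
By (7) and the mean value theorem,
$$\tau_{n,j}(H_{ij}+o(1))=\zeta_n(\tilde x_i)-\chi(x_j)+o(1). \tag{8}$$

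*b) The coefficients converge.* Let $x_j<x_k$. Choose $i,i'$ with $x_j<\tilde x_i<x_k<\tilde x_{i'}$. Subtracting (8) for $k$ from (8) for $j$, at each of $i$ and $i'$, gives two linear equations for $(\tau_{n,j},\tau_{n,k})$ with convergent right sides.

By Assumption 1, $H_{ik}>0$, while $H_{ij}$, $H_{i'j}$ and $H_{i'k}$ are negative. The limiting determinant $H_{ik}H_{i'j}-H_{ij}H_{i'k}$ is therefore nonzero. Hence each $\tau_{n,j}$ has a finite limit $\tau_j$.

By (8), $\chi(x_j)+\tau_jH_{ij}$ does not depend on $j$. So the functions
$$x\mapsto\chi(x_j)+\tau_j\,\partial_2d(x,x_j),\qquad x\ne x_j,$$
agree on a dense set. They are restrictions of a single real-analytic function $t$ on $\mathcal X$.

*c) The Bregman form.* Suppose some $\tau_j=0$. Then $t$ is constant. Since each $\partial_2d(\cdot,x_k)$ changes sign, every $\tau_k$ vanishes and all the $\chi(x_k)$ are equal, which we excluded.

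Thus $t-\chi(x_j)$ has strictly opposite signs on the two sides of $x_j$. It follows that $t(x_j)=\chi(x_j)$. Since the $x_j$ are dense, it also follows that $t$ is injective, and hence strictly monotone. Replace $t$ by $-t$ if necessary, so that it increases.

For $z=x_j$, the ratio $\partial_2d(x,z)/(t(z)-t(x))$ does not depend on $x\neq z$. By continuity, this holds for every $z$. Thus
$$\partial_2d(x,z)=w(z)\,(t(z)-t(x)), \tag{9}$$
where $w$ is positive and real-analytic.

Identity (9) determines $t$ up to an affine map. We may therefore fix one $t$ for all realizations and all pairs $y,y'$. The points $(t(x_j),\chi(x_j))$ are almost surely collinear, so $\chi$ is a.e. an affine function of $t$. This proves (b).

Finally, let $\theta(\cdot)$ be an antiderivative of $w$, and define $b$ by $b'(\theta(z))=t(z)$. Then $b$ is real-analytic and strictly convex. Integrating (9) from $x$ to $z$ gives
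$$d(x,z)=b(\theta(z))-b(\theta(x))-t(x)\,(\theta(z)-\theta(x)).$$
This is a Bregman divergence in the coordinate $t$, with $a(t(x))=t(x)\theta(x)-b(\theta(x))$. This proves (a). ∎

### E. Proof for Theorem V.4

By Theorem V.3, we may assume (a) and (b) in both directions and work in that coordinate. Since the side information is continuous, $\eta(Y)$ has no atoms. Thus, for a.e. $y$, the family in (b) contains densities with both larger and smaller $\eta$. In particular, a.e. $p_y$ has a finite mean.

*a) Sufficiency.* Take $s$ as in (c) and a value $y_0$ for which (b) and (c) hold. Write $p_{y_0}=\int f_s(\cdot|u)\,q(du)$, and use the test channel
$$P_{U|X=x}(du)=\frac{f_s(x|u)\,q(du)}{p_{y_0}(x)} .$$
By (b), the law of $X$ given $(U,Y)$ is an exponential tilt of $f_s(\cdot|U)$, and almost surely it has a finite mean $g(U,Y)$. By Lemma II.1, it equals $f_s(\cdot|g(U,Y))$, and its distortion satisfies $0<\Delta_s\le2/s$. Moreover,
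$$I(X\wedge U\mid Y)=\mathbb E\log\frac{f_s(X|g(U,Y))}{p_Y(X)} .$$
By (4), no estimate with distortion at most $\Delta_s$ has a smaller conditional rate. Hence $R_{\rm WZ}(\Delta_s)=R_{\rm c}(\Delta_s)$, and $\Delta_s\to0$ as $s\to\infty$.

*b) Necessity: limits at a fixed slope.* We prove the assertion in (c) for the slope $s$ of every sufficiently small $\Delta$ without rate loss. These slopes are unbounded by Section VI-C.

Fix such a $\Delta$, and choose $(U_n,g_n)$ with $\sum\varepsilon_n<\infty$. Let $q_{n,y}$ be the law of $a'(g_n(U_n,y))$ given $Y=y$, and put
$$k_\theta(x)=e^{-s(a(x)+b(\theta)-\theta x)} .$$
Then $Z_{n,y}=\int k_\theta\,q_{n,y}(d\theta)$.

Let $\Theta^*$ consist of $\Theta$ and those finite endpoints at which $b$ has a finite limit. For each $x$, the function $\theta\mapsto k_\theta(x)$ extends continuously to the closure $\bar\Theta\subseteq[-\infty,\infty]$, with value $0$ outside $\Theta^*$. For example, as $\theta\to+\infty$, any $x'>x$ in $\mathcal X$ gives $\theta x-b(\theta)\le\theta(x-x')+a(x')\to-\infty$.

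Fix $\theta\in\Theta$ and $\gamma\in(0,1)$. Apply part 2 of Lemma VI.1, replacing $q_{n,y}$ by $(1-\gamma)q_{n,y}+\gamma\delta_\theta$ at those $y$ for which this increases $\mathbb E_y\log Z$. We obtain
$$\mathbb E\Big[\big(\mathbb E_Y\log(1-\gamma+\gamma k_\theta(X)/Z_{n,Y}(X))\big)^+\Big]\le\varepsilon_n .$$
Call $y$ *good* if it satisfies (b), if $e_n(y)\to0$, and if the positive part above tends to $0$ for all rational $\theta$ and $\gamma$. Almost every $y$ is good.

Suppose $y$ is good and $q_{n,y}\to q_y$ weakly on $\bar\Theta$ along a subsequence. Then $Z_{n,y}\to Z_y:=\int k_\theta\,q_y(d\theta)$ pointwise. Fatou's lemma gives
$$\mathbb E_y\log(1-\gamma+\gamma k_\theta/Z_y)\le0 ,$$
and in particular $Z_y>0$. Divide by $\gamma$ and let $\gamma\downarrow0$. This gives $\mathbb E_y[k_\theta/Z_y]\le1$ for rational $\theta$, and hence for all $\theta\in\bar\Theta$ by Fatou's lemma. The $q_y$-average of the left side is $1$, so equality holds $q_y$-a.e. Define
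$$\Phi_y(\theta)=\frac1s\log\int e^{s\theta x}\,\frac{p_y(x)e^{-sa(x)}}{Z_y(x)}\,dx .$$
We have shown that $q_y(\Theta^*)=1$ and that
$$\Phi_y\le b\ \text{ on }\Theta^*,\qquad\text{with equality }q_y\text{-a.e.} \tag{10}$$

*c) Necessity: choosing the side-information values.* Fix disjoint compact intervals $\mathcal K_1<\mathcal K_2$ in $\mathcal X$, and nondegenerate compact intervals $J_i$ in their interiors. There is $\rho>0$ such that $d(x,z)\ge\rho$ whenever $x\in J_i$ and $z\notin\mathcal K_i$. Put $\pi(y)=\min_i\int_{J_i}p_y>0$, and assume that $\Delta<\rho\,\mathbb E\pi(Y)/2$.

By Fatou's lemma, on a set of $y$ of positive probability,
$$\liminf_n\mathbb E_yd(X,g_n(U_n,y))<\rho\,\pi(y)/2 .$$
Since $\eta(Y)$ has no atoms, we can choose a good $y_0$ in this set and good $y_1,y_2,\dots$ such that $\eta(y_j)$ decreases strictly to $\eta(y_0)$.

By Markov's inequality, $q_{n,y_0}(a'(\mathcal K_i))\ge\pi(y_0)/2$ for $i=1,2$ along a subsequence. Pass to a further subsequence along which all the $q_{n,y_j}$ converge. Then $q_{y_0}(a'(\mathcal K_i))>0$ for $i=1,2$.

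Apply part 3 of Lemma VI.1 to $(y_0,y_j)$ and any compact interval $\mathcal K\supseteq\mathcal K_1$. It provides points $u_n$ such that $\Xi_n(\cdot,u_n)\to0$ in measure on $\mathcal K$. By (a) and (7), $\Xi_n(\cdot,u_n)$ differs from $\log(Z_{n,y_0}/Z_{n,y_j})$ by an affine function of $x$. Hence the continuous function $\log(Z_{y_0}/Z_{y_j})$ is affine on $\mathcal X$:
$$Z_{y_j}(x)\propto e^{sA_jx}Z_{y_0}(x)$$
for some real $A_j$.

The function $e^{sa}Z_y$ is the Laplace transform of $e^{-sb}q_y$. By uniqueness of Laplace transforms, $q_{y_j}$ is equivalent to the translate of $q_{y_0}$ by $A_j$. Write $\Phi=\Phi_{y_0}$. By (10), we can choose $\theta_i\in a'(\mathcal K_i)$, $i=1,2$, such that for every $j\ge1$,
$$\Phi(\theta_i)=b(\theta_i),\qquad \theta_i+A_j\in\Theta^*,\qquad\Phi_{y_j}(\theta_i+A_j)=b(\theta_i+A_j). \tag{11}$$

*d) Necessity: the inequality (10) is an identity.* Put $\xi_j=(\eta(y_j)-\eta(y_0))/s$, so that $\xi_j\downarrow0$. Take $j$ so large that $\theta_1+\xi_j<\theta_2$ and $\theta_2+\xi_j\in\Theta$. Put $h=\xi_j-A_j$. By (b), there is a constant $C$ with
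$$\Phi_{y_j}(\theta)=\Phi(\theta+h)+C .$$

Let $\varphi(\theta)=b(\theta)-b(\theta-h)$. By (10) and (11), for $i=1,2$,
$$b(\theta_i+\xi_j-h)=\Phi(\theta_i+\xi_j)+C\le b(\theta_i+\xi_j)+C .$$
The point $\theta_2-h$ lies between $\theta_1+A_j$ and $\theta_2+A_j$, and hence in $\Theta$. So we also have
$$b(\theta_2)+C=\Phi_{y_j}(\theta_2-h)\le b(\theta_2-h).$$
Together, these give
$$\varphi(\theta_2)\le-C\le\varphi(\theta_i+\xi_j),\qquad i=1,2 .$$

If $h\ne0$, then $\varphi$ is strictly monotone, because $b$ is strictly convex. This is impossible, since $\theta_1+\xi_j<\theta_2<\theta_2+\xi_j$. Hence $h=0$ and $C=0$, and (11) gives
$$\Phi(\theta_1+\xi_j)=b(\theta_1+\xi_j)$$
for all large $j$. Both functions are real-analytic on $\Theta$, so $\Phi=b$ on $\Theta$.

This identity says that $m_s=p_{y_0}/Z_{y_0}$ defines a backward channel $f_s$. Also, $p_{y_0}=\int m_sk_\theta\,q_{y_0}(d\theta)$. By (b), a.e. $p_y$ is therefore a mixture of exponential tilts of $f_s$. It has a finite mean, and so does almost every component. Part 3 of Lemma II.1 now gives (c). ∎

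### F. Proof for Corollary V.5

For a loss-free source, (9) holds. At a point $z$ with $t'(z)\ne0$, its right side vanishes to first order as $x\to z$. Its left side has absolute value $p|x-z|^{p-1}$. Hence $p=2$.

For $p=2$, (9) shows that $t$ is affine, and $f_s(\cdot|z)=\mathcal N(z,1/(2s))$. A mixture of Gaussians of variance $v$ is also a mixture of Gaussians of any smaller variance. Theorem V.4 now gives the second claim. ∎

### G. Proof for Theorem V.6

*a) (i) implies (ii).* Take $Q$ uniform on two points, and apply Lemma V.1 and Theorem V.2.

*b) (ii) implies (iii).* Fix $\lambda$ and $\Delta'<\Delta$. Take a universal code at level $\Delta'$ with $\delta=\Delta-\Delta'$. Let $\omega$ be the shared randomness, and let $J$ be a uniformly random index. The standard converse [14], with
$$U=(J,C_1,\dots,C_k,(Y_i)_{i\ne J},\omega),$$
gives $R_{\rm WZ}(\Delta)\le R_{\rm c}(\Delta')+\epsilon$. Let $\epsilon\downarrow0$ and $\Delta'\uparrow\Delta$, and use the continuity of $R_{\rm c}$.

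*c) (iii) implies (i).* By Theorem V.3, we may assume that $d$ is a Bregman divergence. By Lemma II.1, under $f_\lambda(\cdot|y)$ the $n$th cumulant of $X$ is $\kappa_n/\lambda^{n-1}$, where $\kappa_n=b^{(n)}(a'(y))$. In particular, $V(y):=\kappa_2$ is positive. Thus $a$ is real-analytic, and
$$a''=1/V,\qquad\kappa_3=VV',\qquad\kappa_4=V(VV')' .$$

Expand $d(\cdot,y)$ about $y$ to seventh order. For a fixed small $\rho>0$, the remainder is bounded by a constant times
$$|x-y|^8+d(x,y)\mathbf 1\{|x-y|>\rho\}.$$
The seventh and eighth central moments are $\mathcal O(\lambda^{-4})$. The last term has exponentially small mean by part 2 of Lemma II.1. Hence, as $\lambda\to\infty$,
$$D(\lambda)=\frac1{2\lambda}+\frac{c_2(y)}{\lambda^2}+\frac{c_3(y)}{\lambda^3}+\mathcal O(\lambda^{-4}),$$
where
$$c_2=\frac{a'''\kappa_3}6+\frac{a^{(4)}V^2}8,\qquad c_3=\frac{a^{(4)}\kappa_4}{24}+\frac{a^{(5)}V\kappa_3}{12}+\frac{a^{(6)}V^3}{48}.$$
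Since $D(\lambda)$ does not depend on $y$, both $c_2$ and $c_3$ are constant.

Put $P=V'^2/V$ and $K=3V''-2P$. Substitution gives $c_2=-K/24$, so $K$ is constant. It follows that
$$P'=\frac{V'}{V}\cdot\frac{P+2K}3,\qquad\Big(\frac{V'}V\Big)'=\frac{K-P}{3V},\qquad\kappa_4=\frac{V^2(5P+K)}3 .$$
Differentiating $a''=1/V$ with these rules gives
$$a^{(4)}=\frac{4P-K}{3V^2},\qquad a^{(5)}=\frac{V'(14K-20P)}{9V^3},\qquad a^{(6)}=\frac{120P^2-158KP+14K^2}{27V^3}.$$
The terms in $P^2$ cancel in $c_3$, leaving
$$c_3=\frac{K(P+2K)}{324}.$$

If $K\ne0$, then $P$ is constant, so $V^{1/2}$ is affine. If $K=0$, then $(V^{1/3})''=KV^{-2/3}/9=0$, so $V^{1/3}$ is affine. After an affine change of coordinate and a rescaling of $d$, the function $V(x)$ is therefore $1$, $x^2$ or $x^3$.

This determines $d$. By part 1 of Lemma II.1, it also determines the moment generating function of $f_\lambda(\cdot|y)$ near zero. Hence $f_\lambda(\cdot|y)$ is the Gaussian, gamma or inverse Gaussian density of Section II, and $\mathcal X$ is its full support. ∎

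## References

[1] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, 2005.

[2] P. Blæsild and J. L. Jensen, "Saddlepoint formulas for reproductive exponential models," *Scand. J. Statist.*, vol. 12, 1985.

[3] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[4] H. E. Daniels, "Exact saddlepoint approximations," *Biometrika*, vol. 67, 1980.

[5] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, 1979.

[6] S. Jha, "Universal Gaussian quantization with side-information using polar lattices," arXiv:2103.02335, 2021.

[7] B. Jørgensen, *The Theory of Dispersion Models*. Chapman & Hall, 1997.

[8] G. Letac, "Duality for real and multivariate exponential families," arXiv:2104.05510, 2021.

[9] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:1812.03616.

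[10] S. S. Pradhan, J. Chou, and K. Ramchandran, "Duality between source coding and channel coding and its extension to the side information case," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] D. Rebollo-Monedero and B. Girod, "A generalization of the rate-distortion function for Wyner-Ziv coding of noisy sources in the quadratic-Gaussian case," in *Proc. Data Compression Conf.*, 2005.

[12] Y. Steinberg and N. Merhav, "On successive refinement for the Wyner-Ziv problem," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[13] C. Tian and S. N. Diggavi, "Side-information scalable source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Inf. Control*, vol. 38, 1978.

[15] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

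[16] D. Xu, Y. Huang, and X. You, "A constructive theory of closed-form rate-distortion functions," arXiv:2611.16253, 2026.

[17] R. Zamir, "The rate loss in the Wyner-Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.
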